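\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand*{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand*{\artanh}{\mathop{\mathrm{artanh}}\nolimits}
\newcommand*{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand*{\im}{\mathop{\mathrm{Im}}\nolimits}
\newcommand*{\re}{\mathop{\mathrm{Re}}\nolimits}
\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\cL}{\mathcal{L}_{1/2}}
\newcommand*{\cS}{\mathcal{S}}
\newcommand*{\cC}{\mathcal{C}}
\newcommand*{\cV}{\mathcal{V}}
\newcommand*{\Ex}{\mathbb{E}}
\newcommand*{\ip}[2]{\langle #1,#2\rangle_u}

\begin{document}
\title{The quantum capacity of thermal noise channels\\
vanishes to infinite order at the no-cloning threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
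A bosonic channel stops transmitting quantum information once its environment
can reproduce its output. For one-mode Gaussian channels, the quantum capacity
is known to be positive all the way up to this no-cloning threshold. We ask how
it goes to zero. For attenuators and amplifiers with a bath of fixed positive
temperature, and for additive Gaussian noise, we prove that at distance $\delta$
from the threshold the quantum and private capacities are at most
$\exp(-(c-o(1))/\sqrt{\delta})$. The constant $c$ is explicit, and input energy
and block length are unrestricted. The bound persists when a 50\% loss channel
is used in parallel, and for this pair the constant $c$ is exact. Whether it is
exact for the noisy channel alone is left open. We also show that, without an
energy constraint, the Holevo--Werner rate is within $0.212$ qubits of the
quantum capacity of these channels at every noise level. The proofs resolve the
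divergence-based Fisher information of K\"onig and Smith into a one-parameter
family. The receiver is ahead of the environment only on a short interval of
parameters, and analyticity limits how well an input can single out this
interval.
\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{The classical threshold: formulation}
One of the first uses of the entropy power inequality in a converse theorem was
the solution of the Gaussian wiretap channel~\cite{LH}. A signal reaches a
receiver with noise of variance $y$ and an eavesdropper with noise of variance
$\lambda y$. With unlimited power, the secrecy capacity is
\begin{align}
\tfrac12[\log\lambda]_+\ ,\qquad [z]_+=\max\{z,0\}\ .\label{eq:classical}
\end{align}
It vanishes for $\lambda\le1$, where the eavesdropper can simulate the receiver,
and it grows linearly beyond this threshold.

K\"onig and Smith~\cite{KS} carried the tools behind the entropy power
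inequality over to bosonic systems: diffusion, Fisher information, de Bruijn's
identity and addition at a beamsplitter. Their aim was to determine the
classical capacity of thermal noise channels to within a fraction of a
bit~\cite{KS2}. Here we refine these tools to treat the quantum and private
capacities, which are the quantum counterparts of~\eqref{eq:classical}.

\subsection{The quantum threshold: formulation}
Normalize the vacuum covariance matrix to $I$. We consider the one-mode Gaussian
channels
\begin{align}
\cN:\ \gamma\mapsto\tau(\gamma+aI)\ ,\qquad \tau>0\ ,\quad a>|r|\ ,\quad
r:=\frac{1-\tau}{\tau}\ .\label{eq:channel}
\end{align}
For $\tau\ne1$ this is an attenuator or amplifier whose bath has $N>0$ thermal
photons, and $a=|r|(2N+1)$. For $\tau=1$ it adds $\xi=a/2$ photons of classical
noise. The capacity in the excluded case $a=|r|$ is known~\cite{WPG}. We write
$Q$ and $P$ for the quantum and private capacities with unlimited mean photon
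number. Logarithms are natural.

The channel is antidegradable exactly when $a\ge1$, see~\cite{LKAW}, and then
$Q=P=0$. Thermal inputs achieve the Holevo--Werner rate
$[I_{\rm HW}]_+$~\cite{HW}, where $I_{\rm HW}=-\log|r|-g(N)$ with
$g(N)=(N+1)\log(N+1)-N\log N$, or $I_{\rm HW}=-\log(e\xi)$ if $\tau=1$. This
rate equals $Q$ at low noise~\cite{Mele,Pir,Zhuang}, but it reaches zero before
$a=1$. Mele et al.~\cite{Mele} showed that nevertheless $Q>0$ for all $a<1$ (see
also~\cite{Land}), and asked how fast $Q$ vanishes at the threshold. The upper
bounds available there come from data processing~\cite{SWAT,RMG,NAJ} and from
degradable extensions~\cite{FKG,Mele,Zhuang,Lin}. The closed-form bounds
of~\cite{RMG,NAJ} vanish linearly, like~\eqref{eq:classical}. We know of no
earlier bound that decays faster than every power.

For $a<1$, define $x_*>0$ and $\Lambda$ by
\begin{align}
\sinh^2\frac{x_*}{2}=\frac{1-a^2}{a^2-r^2}\ ,\qquad
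\Lambda=\frac{\pi^2}{x_*}\ .\label{eq:xstar}
\end{align}
Our main result (Theorem~\ref{thm:main}) is that
\begin{align}
2Q(\cN),\ P(\cN)\ \le\ 66\,\Lambda\log\Lambda\ e^{-\Lambda}
\qquad\textrm{if }x_*\le1\ .\tag{A}\label{eq:A}
\end{align}
For an attenuator with fixed $N>0$ the threshold is $\tau_0=(2N+1)/(2N+2)$, and
for additive noise it is $\xi=1/2$. As these are approached,
\begin{align*}
\Lambda\sim\pi^2\sqrt{\frac{N}{8(N+1)(2N+1)(\tau-\tau_0)}}
\qquad\textrm{and}\qquad
\Lambda\sim\frac{\pi^2}{4\sqrt{1/2-\xi}}\ ,
\end{align*}
respectively. The capacity, although positive, therefore vanishes faster than
every power of the distance to the threshold. At $\xi=0.49$,
inequality~\eqref{eq:A} allows fewer than $10^{-7}$ qubits per use, whereas the
bound of~\cite{NAJ} allows $0.058$.

Inequality~\eqref{eq:A} remains true when any antidegradable Gaussian channel is
used alongside $\cN$. Let $\cL$ be the pure loss channel of transmissivity
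$1/2$. It has zero capacity, but is known to activate certain other Gaussian
channels~\cite{SSY}. We show (Theorem~\ref{thm:sharp}) that
\begin{align}
\log Q(\cN\otimes\cL)\ \sim\ \log P(\cN\otimes\cL)\ \sim\ -\Lambda
\tag{B}\label{eq:B}
\end{align}
as $a\uparrow1$ with $|r|$ bounded away from $1$. Thus the exponent
in~\eqref{eq:A} is exact for this two-mode channel. We do not prove a matching
lower bound for $\cN$ alone, whose capacity may vanish faster still.

The method also applies far from the threshold. For every
channel~\eqref{eq:channel} we obtain (Theorem~\ref{thm:gap})
\begin{align}
0\le Q(\cN)-[I_{\rm HW}]_+<0.212\textrm{ qubits}\ .\tag{C}\label{eq:C}
\end{align}
For attenuators, the uniform gap proved in~\cite{SWAT} is $1.45$ qubits, and a
gap of order $N$ is proved for $N\le1$ in~\cite{Zhuang}. Those two results also
hold at finite energy, while~\eqref{eq:C} concerns unlimited energy.

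\subsection{The classical converse: proof sketch}
Of the known routes to~\eqref{eq:classical}, the doubling method of Geng and
Nair~\cite{GN} is the closest to ours. One bounds $I(U:B|F)-I(U:E|F)$, where $B$
and $E$ are the two outputs and $U,F$ are auxiliary variables. Take two copies
of an optimal input and rotate them into each other. The chain rule splits the
result into two new inputs with the same average value. After a small
perturbation of the objective, optimality forces the rotated signals to be
conditionally independent, and hence Gaussian. If $K\ge K'$ are the variances of
the signal given $F$ and given $UF$, the objective becomes
\begin{align}
\frac12\log\frac{(K+y)(K'+\lambda y)}{(K+\lambda y)(K'+y)}\ ,\label{eq:cross}
\end{align}
which lies between $0$ and $\frac12\log\lambda$.

\subsection{The quantum converse: proof elements}
The same difference of conditional mutual informations bounds $2Q$ and $P$. It
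was introduced by Smith, Smolin and Winter~\cite{SSW} to describe assistance by
symmetric side channels. The difficulty is that $U$ and $F$ are now quantum
systems of unbounded size. We use three ingredients.
\begin{enumerate}[(i)]
\item{\bf A family of Fisher informations.} The divergence-based Fisher
information of~\cite{KS} is an average, over a parameter $u\in(-1,1)$, of
simpler monotone quadratic forms~\cite{Petz,LR}. Each has its own conditional
covariance matrix $K_u$. At fixed $u$, the channel looks like a classical
wiretap channel with noise ratio
\begin{align}
\lambda(u)=\frac{1-u^2}{a^2-r^2u^2}\ .\label{eq:lambda}
\end{align}
\item{\bf Doubling at a beamsplitter.} If one output port is nearly useless for
estimating the other, the conditional entropy is nearly a function of $K_u$.
This is an approximate quantum version of the characterization of Gaussians by
regression~\cite{KLR}. Exact conditional independence with a quantum memory is
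studied in~\cite{HZ,HZH}. We need an approximate statement, uniform in the
memory, because an optimizer need not exist. It reduces the objective to an
average over $u$ of expressions like~\eqref{eq:cross}.
\item{\bf Analyticity.} Put $u=\tanh(x/2)$. The integrand is nonpositive for
$|x|\ge x_*$, and it can be taken to be analytic in the strip $|\im x|<\pi$. Its
integral is therefore exponentially close to a Riemann sum over the odd
multiples of $x_*$, and this sum is nonpositive. The use of Poisson summation
with a sign condition is familiar from Logan's extremal problem~\cite{Logan} and
from sphere packing~\cite{CE}.
\end{enumerate}

\section{Basic definitions}
\subsection{Continuous-variable systems}
A $k$-mode system has quadratures $R=(Q_1,P_1,\ldots,Q_k,P_k)$ with
$[R_j,R_l]=2i\Omega_{jl}$, where
$\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)^{\oplus k}$.
In a centered state, $\tr\rho R_jR_l=(\gamma+i\Omega)_{jl}$. Throughout, bosonic
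systems have finite energy, and all other systems are separable and have finite
entropy. We write $\Ex_u$ for the uniform average over $u\in(-1,1)$, and set
\begin{align*}
\cS[K]=\tfrac12\,\Ex_u\log\det\big(\tfrac e2K_u\big)
\end{align*}
for a positive matrix function $K_u$. A Gaussian state has entropy
\begin{align}
S(\rho)=\cS[\gamma+iu\Omega]\ .\label{eq:gauss}
\end{align}
This follows by integration from $\det(\gamma+iu\Omega)=\prod_j(\nu_j^2-u^2)$,
where $\nu_j$ are the symplectic eigenvalues. Such entropy integrals are used
for Gaussian states in~\cite{Mele,Rub}.

Let $\rho$ be a state of a $k$-mode system $O$ and a memory $M$. We denote by
$\rho^z$ the state displaced by $z\in\mathbb{R}^{2k}$. The diffusion
of~\cite{KS} is $\rho_t=\Ex\rho^Z$, where $Z$ is centered normal with covariance
$tI$. We use two published facts.
\begin{enumerate}[(F1)]
\item On states with a given energy bound on $O$, the conditional entropy
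$S(O|M)$ is uniformly continuous in trace norm, with a modulus independent of
$M$~\cite{Winter}.
\item $S(O|M)_{\rho_t}-k\log(et/2)\to0$ as $t\to\infty$~\cite{DT}.
\end{enumerate}

\subsection{The channel and its environment}
Put $\alpha=(a+r)/2>0$ and $\beta=(a-r)/2>0$. Let $V$ be the quadratures of a
vacuum mode, and let $\bar V=(Q,-P)$ for a second vacuum mode. The channel from
$A$ to $B$ is realized by
\begin{align*}
R_B=\sqrt\tau\,\big(R_A+\sqrt\alpha\,V+\sqrt\beta\,\bar V\big)\ ,
\end{align*}
which is a canonical pair because $\tau(1+\alpha-\beta)=1$. The two-mode
environment $E$ is the symplectic complement of $B$. Its quadratures are an
invertible real linear image of
\begin{align}
\big(\sqrt\alpha\,R_A-V,\ \sqrt\beta\,R_A+\bar V\big)\ .\label{eq:env}
\end{align}
For $O\in\{B,E\}$ write $R_O=X_OR_A+X_O'V+X_O''\bar V$, and define
\begin{align*}
Y_O(u)&=X'_O(I+iu\Omega)X_O'^{\,T}+X''_O(I-iu\Omega)X_O''^{\,T}\ ,\\
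y_B&=y_u:=aI+iur\Omega\ ,\qquad y_E=\lambda(u)\,y_u\ .
\end{align*}
The matrix $(X'_O\ X''_O)$ has full row rank, so $Y_O(u)\ge c(1-|u|)I$ for some
$c>0$.

\begin{lemma}\label{lem:noise}
Let $|u|<1$, $O\in\{B,E\}$, and let $K\ge0$ be a $2\times2$ matrix. Then
\begin{align*}
\det(X_OKX_O^T+Y_O)=c_O(u)\det(K+y_O)\ ,\qquad
X_O^T(X_OKX_O^T+Y_O)^{-1}X_O=(K+y_O)^{-1}\ ,
\end{align*}
where $c_O(u)>0$ does not depend on $K$.
\end{lemma}
\begin{proof}
By the Sylvester and Woodbury identities, it suffices to show that
$X_O^TY_O^{-1}X_O=y_O^{-1}$. For $B$ this is immediate. For $E$ we may use the
coordinates~\eqref{eq:env}. Since $(i\Omega)^2=I$, we get
\begin{align*}
\alpha(I+iu\Omega)^{-1}+\beta(I-iu\Omega)^{-1}
=\frac{y_{-u}}{1-u^2}=\frac{a^2-r^2u^2}{1-u^2}\,y_u^{-1}\ .
\end{align*}
\end{proof}

We will often substitute $u=\tanh(x/2)$. The average $\Ex_u$ then becomes
integration against $w(x)\,dx$, and for $a<1$ we have
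\begin{align}
w(x)=\frac1{4\cosh^2(x/2)}\ ,\qquad
\frac1\lambda=\alpha^2+\beta^2+2\alpha\beta\cosh x
=1+2\alpha\beta(\cosh x-\cosh x_*)\ .\label{eq:xform}
\end{align}
In particular, $\lambda>1$ exactly when $|x|<x_*$.

\subsection{A single-letter bound}
The capacities $Q$ and $P$ are the suprema of the energy-constrained capacities
over all photon budgets. By~\cite{WQ}, $Q$ is the regularized coherent
information over inputs of finite energy. Moreover $P\ge Q$, and $P$ is at most
the regularized value of $I(U:B)-I(U:E)$ with $U$ classical. For a state
$\rho_{AUF}$ define
\begin{align*}
\Delta(A|M)&=S(B|M)-S(E|M)\ ,\\
f(\rho)&=\Delta(A|F)-\Delta(A|UF)=I(U:B|F)-I(U:E|F)\ ,
\end{align*}
and let $D=\sup_\rho f(\rho)$. The following is the argument of~\cite{SSW}.

\begin{lemma}\label{lem:single}
For every antidegradable Gaussian channel $\cM$, both $2Q(\cN\otimes\cM)$ and
$P(\cN\otimes\cM)$ are at most $D$. The same holds for $\cN$ alone.
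\end{lemma}
\begin{proof}
Consider $n$ uses, and let $B',E'$ be the output and environment of
$\cM^{\otimes n}$. Antidegradability and the chain rule give
\begin{align*}
I(U:B^nB')-I(U:E^nE')&\le I(U:B^nB')-I(U:E^nB')\\
&=\sum_{i=1}^n\big[I(U:B_i|F_i)-I(U:E_i|F_i)\big]\le nD\ ,
\end{align*}
where $F_i=E_1\cdots E_{i-1}B_{i+1}\cdots B_nB'$. The left side is twice the
coherent information if $U$ purifies the input. It is the private information if
$U$ is classical.
\end{proof}

\section{A family of Fisher informations}
For a state $\rho$ and $|u|<1$, put $s=(1+u)/2$ and
\begin{align*}
\ip{T}{T'}=s\tr\rho T^\dagger T'+(1-s)\tr\rho T'T^\dagger\ .
\end{align*}
We work in the completion of the bounded operators, modulo null vectors. The
norms $\|\cdot\|_u$ for different $u$ are equivalent. The completion is
separable and contains the quadratures, whose Gram matrix in a centered state is
$\gamma+iu\Omega$. A norm without subscript is the operator norm.

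Let $\rho_{OM}$ be centered. Let $W_j$ be the component of $R_j$ orthogonal to
all operators on $M$. The {\em conditional covariance matrix} is
\begin{align*}
K_u(O|M)_{jl}=\ip{W_j}{W_l}\ .
\end{align*}
It satisfies $0\le K_u(O|MM')\le K_u(O|M)\le\gamma+iu\Omega$. Centered
independent noise is orthogonal to every operator on the other systems. Hence
\begin{align}
K_u(O|M)=X_OK_u(A|M)X_O^T+Y_O(u)\qquad\textrm{for }O\in\{B,E\}\ .\label{eq:push}
\end{align}

Next fix $t>0$, and consider the joint state of the classical variable $Z$ and
the system $OM$ displaced by $Z$. Let $\Pi$ be the orthogonal projection onto
the closure of the operators on the displaced system, whose state is $\rho_t$.
The {\em scores} and the {\em Fisher information matrix} are
\begin{align*}
L_j=\Pi Z_j/t\ ,\qquad J_u(t)_{jl}=\ip{L_j}{L_l}\ .
\end{align*}
The residuals of the displaced system are $W_j^t=W_j+Z_j$. They lie in the range
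of $\Pi$ and have Gram matrix $K_u+t$, where $K_u=K_u(O|M)$. Thus
$\ip{W^t_j}{L_l}=\delta_{jl}$. Positivity of the joint Gram matrix of $W^t$ and
$L$, together with $\|\Pi\|\le1$, gives
\begin{align}
(K_u+t)^{-1}\le J_u(t)\le t^{-1}I\ .\label{eq:CR}
\end{align}

The following lemma lets us approximate scores by bounded operators, uniformly
in the memory. Write $\sigma=\rho_t$, and $\sigma_b=\Ex[b(Z)\rho^Z]$ for a real
function $b$.

\begin{lemma}[Bounded scores]\label{lem:bounded}
If $b$ is bounded, then $T=\Pi b(Z)$ is a bounded operator with
\begin{align*}
s\,\sigma T^\dagger+(1-s)\,T^\dagger\sigma=\sigma_b\ ,\qquad
\|T\|\le\frac{\|b\|_\infty}{\sqrt{1-u^2}}\ .
\end{align*}
\end{lemma}
\begin{proof}
Since $\pm\sigma_b\le\|b\|_\infty\sigma$, we have
$\sigma_b=\sigma^{1/2}H\sigma^{1/2}$ for an operator $H$ on the support of
$\sigma$ with $\|H\|\le\|b\|_\infty$. With $x=\log\frac s{1-s}$, define
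\begin{align*}
T^\dagger=\frac1{\sqrt{1-u^2}}\int
e^{ix\omega}\,\sigma^{i\omega}H\sigma^{-i\omega}\,
\frac{d\omega}{\cosh\pi\omega}\ .
\end{align*}
We use $\int e^{iv\omega}d\omega/\cosh\pi\omega=1/\cosh(v/2)$. The case $v=0$
gives the norm bound. In an eigenbasis of $\sigma$ with eigenvalues $p_j$, it
gives $(T^\dagger)_{jl}=H_{jl}\sqrt{p_jp_l}/(sp_j+(1-s)p_l)$, which is the stated
equation. That equation says that $\ip{T}{T'}=\tr\sigma_bT'=\ip{b(Z)}{T'}$ for
all $T'$ on $OM$. Hence $T=\Pi b(Z)$.
\end{proof}

\section{The resolved de Bruijn identity}
The next theorem rewrites the de Bruijn identity of~\cite{KS,DT} in terms of the
matrices $J_u$. It needs no smoothness assumption.

\begin{theorem}[de Bruijn identity]\label{thm:debruijn}
Let $\rho_{OM}$ be centered, with finite energy on $O$ and $S(M)<\infty$. For
$t>0$,
\begin{align}
\cS[K+t]-S(O|M)_{\rho_t}
=\frac12\int_t^\infty\Ex_u\tr\big[J_u(t')-(K_u+t')^{-1}\big]\,dt'\ .
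\label{eq:deficit}
\end{align}
The integrand lies between $0$ and $\tr\gamma/t'^2$.
\end{theorem}
\begin{proof}
We use the representation~\cite{LR}
\begin{align}
S(\sigma'\|\sigma)=\int_0^1(1-s)\chi_s\,ds\ ,\qquad
\chi_s=\sup_{T'}\frac{|\tr(\sigma'-\sigma)T'|^2}
{s\tr\sigma'T'^\dagger T'+(1-s)\tr\sigma T'T'^\dagger}\ .\label{eq:LR}
\end{align}
It holds in infinite dimension as well. Indeed, if $(p_j,e_j)$ and $(q_l,f_l)$
are the eigenpairs of $\sigma'$ and $\sigma$, then
$\chi_s=\sum_{j,l}|\langle e_j|f_l\rangle|^2(p_j-q_l)^2/(sp_j+(1-s)q_l)$, and
one integrates term by term.

Take $\sigma=\rho_t$ and $\sigma'=\sigma^{hv}$, where $v\in\mathbb{R}^{2k}$ and
$h\downarrow0$. Then $\sigma'=\sigma_g$ with
$g=\exp(hv\cdot Z/t-h^2|v|^2/2t)$, and $(g-1)/h\to v\cdot Z/t$ in $L^2$. For
bounded $b$ and $T=\Pi b(Z)$, Lemma~\ref{lem:bounded} gives
\begin{align*}
\sigma'-\sigma=h\big(s\sigma'T^\dagger+(1-s)T^\dagger\sigma\big)
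+hs\,\sigma_{1-g}T^\dagger+\sigma_{g-1-hb}\ .
\end{align*}
We measure each term in the norm dual to the one in the denominator
of~\eqref{eq:LR}. The first term has norm $h(\|T\|_u+o(1))$. By the
Cauchy--Schwarz inequality, the second has norm at most
$h\|T\|\,(\Ex[(1-g)^2/g])^{1/2}=O(h^2)$, and the third at most
$\|g-1-hb\|_{L^2}/\sqrt{1-s}$. Letting $h\to0$ and then $b\to v\cdot Z/t$ in
$L^2$ shows that $\chi_s/h^2\to v^TJ_u(t)v$.

We also have $(1-s)\chi_s\le\|g-1\|^2_{L^2}=O(h^2)$, so dominated convergence
applies in~\eqref{eq:LR}. Taking adjoints shows that $v^TJ_uv$ is even in $u$.
Therefore
\begin{align*}
S(\sigma^{hv}\|\sigma)=\tfrac12h^2\,\Ex_u\,v^TJ_u(t)v+o(h^2)\ .
\end{align*}
This identifies $\Ex_uJ_u$ with the divergence-based Fisher information.

For a standard normal vector $G$, Donald's identity for the Holevo quantity reads
\begin{align*}
0\le S(\rho_{t+h})-S(\rho_t)
=\Ex\,S(\sigma^{\sqrt hG}\|\sigma)-S(\rho_{t+h}\|\sigma)\ .
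\end{align*}
Data processing from the classical variable $Z$ gives
$S(\sigma^z\|\sigma)\le|z|^2/2t$ and $S(\rho_{t+h}\|\sigma)=O(h^2)$. Hence
$S(O|M)_{\rho_t}$ is locally Lipschitz in $t>0$, with right derivative
$\frac12\Ex_u\tr J_u(t)$. The derivative of $\cS[K+t]$ is
$\frac12\Ex_u\tr(K_u+t)^{-1}$. By (F2), the difference of the two functions
vanishes at infinity, which proves~\eqref{eq:deficit}. The bounds on the
integrand follow from~\eqref{eq:CR}.
\end{proof}

\section{Doubling at the beamsplitter}
\subsection{Estimating one port from the other}
Take two independent copies $O_1M_1$ and $O_2M_2$ of a centered state. Mix $O_1$
and $O_2$ at a beamsplitter with outputs $O_1',O_2'$:
\begin{align}
R'^{(1)}=\cos\theta\,R^{(1)}+\sin\theta\,R^{(2)}\ ,\qquad
R'^{(2)}=\cos\theta\,R^{(2)}-\sin\theta\,R^{(1)}\ .\label{eq:bs}
\end{align}
The residuals of $O_1'$ given $M_1M_2$ are
$W'_j=\cos\theta\,W_j^{(1)}+\sin\theta\,W^{(2)}_j$. To see that they are
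orthogonal to the operators on $M_1M_2$, take the partial expectation over the
other copy. It follows that $K_u(O'_1|M_1M_2)=K_u(O|M)$. The improvement
obtained by also using the second port is
\begin{align*}
\Gamma_u(\theta)=\tr\big[K_u(O|M)-K_u(O_1'|M_1M_2O_2')\big]\ge0\ .
\end{align*}

\begin{lemma}[Rigidity]\label{lem:rigid}
Consider a sequence of centered states of a $k$-mode system $O$ and varying
memories $M$. Assume that the fourth moments of the quadratures are uniformly
bounded, and that $K_u(O|M)\ge c(1-|u|)I$ for a fixed $c>0$. If
$\Ex_u\Gamma_u(\theta)\to0$ for every $\theta$, then
\begin{align*}
S(O|M)-\cS[K(O|M)]\to0\ .
\end{align*}
\end{lemma}
\begin{proof}
Constants $C$ depend only on $k$ and the moment bound, and constants $C_t$ also
on $t$. For a bounded operator $T$ on $OM$, let $T(z)$ be its translate, so that
$\tr\rho T(z)=\tr\rho^zT$. Let $\partial_jT$ be the derivative with respect to
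$z_j$ at $0$. Fix $t>0$ and put $\tilde T=\Ex\,T(Z)$. Differentiating the
Gaussian density shows that all derivatives of $\tilde T$ are bounded. Those of
order at most two have norm at most $C_t\|T\|$. Define
\begin{align*}
e_j(T)=\ip{W_j}{\tilde T}-\sum_l(K_u)_{jl}\tr\rho\,\partial_l\tilde T\ .
\end{align*}

{\em Step 1: $e_j(T)$ is small.} Let $\tilde T_\theta$ denote $\tilde T$ acting
on $O_2'M_2$. Commuting with the generator of~\eqref{eq:bs} gives
\begin{align*}
\frac{d}{d\theta}\tilde T_\theta&=-\sum_lR_l'^{(1)}(\partial_l\tilde T)_\theta\ ,\\
\frac{d^2}{d\theta^2}\tilde T_\theta
&=-\sum_lR_l'^{(2)}(\partial_l\tilde T)_\theta
+\sum_{l,m}R_l'^{(1)}R_m'^{(1)}(\partial_m\partial_l\tilde T)_\theta\ .
\end{align*}
These identities hold on vectors of bounded total photon number, a class
preserved by the beamsplitter. They extend by continuity to vectors with finite
fourth moments. The quadratures $R'^{(1)}$ commute with operators on $O_2'M_2$,
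and commuting $R'^{(2)}$ through $(\partial_l\tilde T)_\theta$ produces a second
derivative of $\tilde T$. Hence $\|d^2\tilde T_\theta/d\theta^2\|_u\le C_t\|T\|$.

Now insert the Taylor expansion of $\tilde T_\theta$ into
$\ip{W'_j}{\tilde T_\theta}$. Using independence of the copies, $\ip{W_j}{1}=0$
and $\ip{W_j}{R_l}=(K_u)_{jl}$, we obtain
\begin{align*}
\big|\ip{W_j'}{\tilde T_\theta}-\theta\,e_j(T)\big|\le C_t\theta^2\|T\|
\qquad\textrm{for }0<\theta\le1\ .
\end{align*}
On the other hand, $\Gamma_u(\theta)$ is the sum of the squared norms of the
projections of the $W'_j$ onto the operators on $M_1M_2O_2'$. So
$|\ip{W'_j}{\tilde T_\theta}|\le\Gamma_u(\theta)^{1/2}\|T\|$, and
\begin{align}
|e_j(T)|\le\big(\Gamma_u(\theta)^{1/2}/\theta+C_t\theta\big)\|T\|\ .
\label{eq:stein}
\end{align}

{\em Step 2: the lower bound in~\eqref{eq:CR} is nearly attained.} Gaussian
integration by parts gives
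\begin{align*}
\ip{L_l}{T}=\tr\rho\,\partial_l\tilde T\ ,\qquad
\ip{W^t_j}{T}=\ip{W_j}{\tilde T}+t\tr\rho\,\partial_j\tilde T\ ,
\end{align*}
where the left sides refer to the displaced system. The vectors
$H_j=W_j^t-\sum_lL_l(K_u+t)_{lj}$ therefore satisfy
\begin{align*}
\ip{H_j}{T}=e_j(T)\ ,\qquad
\ip{H_j}{L_l}=\big(I-(K_u+t)J_u(t)\big)_{jl}\ ,\qquad\|H_j\|_u\le C_t\ .
\end{align*}
For a bounded function $b$ on $\mathbb{R}$, split
$tL_l=\Pi b(Z_l)+\Pi(Z_l-b(Z_l))$. We apply~\eqref{eq:stein} and
Lemma~\ref{lem:bounded} to the first part and the Cauchy--Schwarz inequality to
the second. This yields
\begin{align*}
\tr\big[J_u(t)-(K_u+t)^{-1}\big]\le
C_t\frac{\|b\|_\infty}{\sqrt{1-u^2}}
\Big(\frac{\Gamma_u(\theta)^{1/2}}{\theta}+\theta\Big)
+C_t\|Z_1-b(Z_1)\|_{L^2}\ .
\end{align*}
The functions $\Gamma_u(\theta)$ are uniformly bounded and tend to zero in mean,
and $(1-u^2)^{-1/2}$ is integrable. Average over $u$ and pass to the limit along
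the sequence. Then let $\theta\to0$, and finally $b(Z_1)\to Z_1$. We conclude
that the integrand of~\eqref{eq:deficit} tends to zero at each time. By dominated
convergence, the left side of~\eqref{eq:deficit} tends to zero for each $t>0$.

{\em Step 3: removing the diffusion.} The energy bound gives
$\|\rho_t-\rho\|_1\le C\sqrt t$. By (F1), $S(O|M)_{\rho_t}\to S(O|M)_\rho$ as
$t\to0$, uniformly along the sequence. Also
$0\le\cS[K+t]-\cS[K]\le k\,\Ex_u\log\big(1+\frac{t}{c(1-|u|)}\big)$, which tends
to zero. The claim follows.
\end{proof}

\subsection{Reduction to conditional covariances}
For $2\times2$ matrix functions $K_u\ge K'_u\ge0$, the analog of~\eqref{eq:cross}
is
\begin{align}
\Phi(u)=\frac12\log\frac{\det(K_u+y_u)\,\det(K'_u+\lambda y_u)}
{\det(K_u+\lambda y_u)\,\det(K'_u+y_u)}\ .\label{eq:Phi}
\end{align}
The ordered eigenvalues of $y_u^{-1/2}K_uy_u^{-1/2}$ dominate those of
$y_u^{-1/2}K'_uy_u^{-1/2}$. As $v$ runs from $0$ to $\infty$, the function
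$\log\frac{v+1}{v+\lambda}$ moves monotonically from $-\log\lambda$ to $0$. Hence
\begin{align}
\Phi(u)\textrm{ lies between }0\textrm{ and }\log\lambda(u)\ .\label{eq:sign}
\end{align}
We write $\Phi_\rho$ for~\eqref{eq:Phi} with $K_u=K_u(A|F)$ and $K'_u=K_u(A|UF)$.

\begin{theorem}\label{thm:reduce}
$D\le\sup_\rho\Ex_u\Phi_\rho(u)$, the supremum being over centered states of
$AUF$.
\end{theorem}
\begin{proof}
Let $\cC_\mu$ consist of the centered states of $AUF$, with arbitrary $U$ and
$F$, such that $\tr\rho(v\cdot R)^2\le\mu$ and $\tr\rho(v\cdot R)^4\le3\mu^2$ for
all real unit vectors $v$. Replacing the part of $A$ above a photon number cutoff
by the vacuum changes $f$ arbitrarily little, by (F1). Displacements do not
change $f$. It therefore suffices to bound $f$ on each $\cC_\mu$. There $f$ is
bounded, because $|S(O|M)|\le S(O)$.

Fix $\eta>0$ and introduce the penalty
\begin{align*}
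m(\rho)=\Ex_u\tr\big[K_u(A|F)+K_u(A|UF)\big]\in[0,4\mu]\ .
\end{align*}
Let $\rho$ run through a sequence along which $f-\eta m$ approaches its supremum
on $\cC_\mu$. Mix the inputs of two copies of $\rho$ as in~\eqref{eq:bs}, and
define two new states by the following assignments of $(A,U,F)$:
\begin{align*}
\rho':\ (A_1',\ U_1U_2,\ F_1F_2E_2')\ ,\qquad
\rho'':\ (A_2',\ U_1U_2,\ F_1F_2B_1')\ .
\end{align*}
Here $B_i'E_i'$ is the output of the dilated channel on $A_i'$. Both states lie
in $\cC_\mu$, since their fourth moments are at most
$3\mu^2(\cos^4\theta+\sin^4\theta)+6\mu^2\cos^2\theta\sin^2\theta=3\mu^2$.

A pair of vacua is invariant under~\eqref{eq:bs}. Hence $B_1'B_2'$ and $E_1'E_2'$
can equally be obtained by mixing $B_1B_2$ and $E_1E_2$ at the same angle. For
$M=F$ and for $M=UF$, unitary invariance of the entropy then gives
\begin{align*}
2\Delta(A|M)&=S(B_1'B_2'M_1M_2)-S(E_1'E_2'M_1M_2)\\
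&=\Delta(A_1'|M_1M_2E_2')+\Delta(A_2'|M_1M_2B_1')\ .
\end{align*}
Thus $f(\rho')+f(\rho'')=2f(\rho)$. The difference $2m(\rho)-m(\rho')-m(\rho'')$
is the sum, over $M=F$ and $M=UF$, of the nonnegative quantities
\begin{align*}
\Ex_u\tr\big[K_u(A|M)-K_u(A_1'|M_1M_2E_2')\big]\ ,\qquad
\Ex_u\tr\big[K_u(A|M)-K_u(A_2'|M_1M_2B_1')\big]\ .
\end{align*}
Since the sequence is maximizing, each of these tends to zero for every $\theta$.

By~\eqref{eq:push}, the first quantity controls $\Ex_u\Gamma_u(\theta)$ for the
state of $EM$. After exchanging the copies, the second controls
$\Ex_u\Gamma_u(-\theta)$ for the state of $BM$. Lemma~\ref{lem:rigid} therefore
applies to all four conditional entropies in $f$. Together with
Lemma~\ref{lem:noise}, it gives $f(\rho)-\Ex_u\Phi_\rho\to0$. Consequently
$\sup_{\cC_\mu}f\le\sup_\rho\Ex_u\Phi_\rho+4\mu\eta$, and we let $\eta\to0$.
\end{proof}

\section{Upper bounds on the capacities}
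\subsection{The capacity to within $0.212$ qubits}
We first treat the different values of $u$ as independent wiretap channels.

\begin{theorem}\label{thm:gap}
For every channel~\eqref{eq:channel} with $a<1$,
\begin{align}
Q(\cN)\le\artanh u_*-\frac ar\artanh\frac{ru_*}a\ ,\qquad
u_*=\sqrt{\frac{1-a^2}{1-r^2}}\ ,\label{eq:water}
\end{align}
where the subtracted term is $u_*$ if $r=0$. Moreover,~\eqref{eq:C} holds for all
$a>|r|$.
\end{theorem}
\begin{proof}
Put $\ell=\log\lambda$. Lemma~\ref{lem:single}, Theorem~\ref{thm:reduce}
and~\eqref{eq:sign} give $Q\le\frac12\Ex_u[\ell]_+$. For $a<1$, integration by
parts turns this into
\begin{align*}
Q\le\frac12\int_0^{u_*}\ell\,du
=\int_0^{u_*}\Big(\frac1{1-u^2}-\frac{a^2}{a^2-r^2u^2}\Big)du\ ,
\end{align*}
which is~\eqref{eq:water}. Direct integration also shows that
$I_{\rm HW}=\frac12\Ex_u\ell$. Since $\ell$ decreases on $(0,1)$,
\begin{align*}
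Q-[I_{\rm HW}]_+\le\tfrac12\Ex_u[\ell-\Ex_u\ell]_+
=\frac12\max_{0\le v\le1}\int_0^v(\ell-\Ex_u\ell)\,du\ .
\end{align*}
The summand $-\log(a^2-r^2u^2)$ of $\ell$ is nondecreasing, so its contribution
to the last integral is nonpositive. Dropping it leaves the integrand
$\log(e^2(1-u^2)/4)$, which is $\ell$ for $r=0$ and $a=2/e$. The gap is
therefore at most $\artanh u_0-u_0$ with $u_0=\sqrt{1-4/e^2}$. This number is
less than $0.1468<0.212\log2$.
\end{proof}

\subsection{The essential singularity}
The bound~\eqref{eq:water} is of order $(1-a)^{3/2}$ near the threshold. It
corresponds to a function $\Phi$ with corners at $\pm u_*$, which the next lemma
excludes.

\begin{lemma}[Analyticity]\label{lem:analytic}
For every centered state $\rho$, the number $\Ex_u\Phi_\rho$ is a limit of
numbers $\Ex_u\Phi$ with the following properties. Each $\Phi$
satisfies~\eqref{eq:sign}. As a function of $x=2\artanh u$, it is analytic in the
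strip $|\im x|<\pi$, and
\begin{align}
\Big|\frac{d\Phi}{dx}\Big|\le\frac{3\pi}{\pi-|\im x|}\ .\label{eq:deriv}
\end{align}
\end{lemma}
\begin{proof}
Choose finite-dimensional spaces $\cV\subset\cV'$ of operators on $F$ and on
$UF$, respectively. Let $K_u\ge K_u'$ be the Gram matrices of the components of
$R_A$ orthogonal to $\cV$ and to $\cV'$, and define $\Phi$ by~\eqref{eq:Phi}. As
the two spaces increase to dense subspaces, $\Phi\to\Phi_\rho$ pointwise. The
averages converge too, by~\eqref{eq:sign}.

Let $G^0_u$ be the Gram matrix of a basis of $\cV$. For $O\in\{B,E\}$, let
$G^O_u$ be the Gram matrix of this basis together with the quadratures of $O$.
Then $\det G^O_u=\det G^0_u\det(X_OK_uX_O^T+Y_O)$. By Lemma~\ref{lem:noise},
$2\Phi$ equals $\log\det G_u^B-\log\det G_u^E$ minus the same expression for
$\cV'$.

Each of these Gram matrices has the form $G_u=G_0+uG'$ and is positive definite
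for $|u|<1$. The eigenvalues of $G_0^{-1/2}G'G_0^{-1/2}$ thus lie in $[-1,1]$. If
$n(v)$ of them exceed $v$, then
\begin{align*}
\log\det G_u=\log\det G_0+(\dim G)\log(1-u)
+\int_{-1}^1n(v)\frac{u\,dv}{1+vu}\ .
\end{align*}
The number $n(v)$ is the largest dimension of a subspace on which $G'-vG_0$ is
positive definite. Since $G^0$ is a principal submatrix of $G^B$ and of $G^E$, we
get $0\le n^B-n^0\le2$ and $0\le n^E-n^0\le4$. The terms with $\log(1-u)$ cancel
in $\Phi$. Hence
\begin{align*}
\Phi(u)=\Phi(0)+\int_{-1}^1\zeta(v)\frac{u\,dv}{1+vu}\ ,\qquad|\zeta|\le3\ .
\end{align*}
This is analytic off the rays $(-\infty,-1]$ and $[1,\infty)$, that is, for
$|\im x|<\pi$.

Taking imaginary parts in $\int_{-1}^1u\,dv/(1+vu)=x$ gives
$\int_{-1}^1|1+vu|^{-2}dv=\im x/\im u$. Also
$\im u=\frac12|1-u^2|\sin(\im x)$. Therefore
\begin{align*}
\Big|\frac{d\Phi}{dx}\Big|\le\frac{3|1-u^2|}2\int_{-1}^1\frac{dv}{|1+vu|^2}
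=\frac{3\im x}{\sin(\im x)}\ .
\end{align*}
Now use $\sin q\ge q(\pi-q)/\pi$ for $0\le q\le\pi$.
\end{proof}

\begin{theorem}[Capacities near the threshold]\label{thm:main}
Let $\cN$ be a channel~\eqref{eq:channel} with $a<1$ and $x_*\le1$, and let $\cM$
be any antidegradable Gaussian channel. Then
\begin{align*}
2Q(\cN\otimes\cM),\ P(\cN\otimes\cM)\ \le\ 66\,\Lambda\log\Lambda\ e^{-\Lambda}\ .
\end{align*}
In particular,~\eqref{eq:A} holds.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:single} and Theorem~\ref{thm:reduce}, it suffices to bound
$\int\Phi(x)w(x)dx$ for the functions of Lemma~\ref{lem:analytic}.
By~\eqref{eq:xform} and~\eqref{eq:sign}, $\Phi$ vanishes at $x_*$ and is
nonpositive at every odd multiple of $x_*$.

Put $q=\pi-x_*/\pi$, so that $\pi/(\pi-q)=\Lambda\ge\pi^2$. Integrating
\eqref{eq:deriv} from $x_*$, first along the real axis and then vertically, gives
\begin{align*}
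|\Phi(p\pm iq)|\le3\big(|p|+1+\pi\log\Lambda\big)\qquad
\textrm{for }p\in\mathbb{R}\ .
\end{align*}
On the same two lines, $|w|=1/(2\cosh p+2\cos q)$. Thus
\begin{align*}
\int|w|\,dp=\frac q{\sin q}\le\Lambda\ ,\qquad
\int p^2|w|\,dp\le\int\frac{p^2\,dp}{4\sinh^2(p/2)}
=\frac{2\pi^2}3\le\frac{2\Lambda}3\ .
\end{align*}
With $|p|\le(1+p^2)/2$, we obtain
$\int|\Phi w|\,dp\le3\Lambda(\frac{11}6+\pi\log\Lambda)\le12\Lambda\log\Lambda$
on each line. Now apply Lemma~\ref{lem:trap} with step $h=2x_*$, for which
$2\pi q/h=\Lambda-1$:
\begin{align*}
\int\Phi w\,dx\le2x_*\sum_{j\in\mathbb{Z}}(\Phi w)\big((2j+1)x_*\big)
+\frac{24\,\Lambda\log\Lambda}{e^{\Lambda-1}-1}\ .
\end{align*}
The sum is nonpositive, and the last term is at most
$66\,\Lambda\log\Lambda\,e^{-\Lambda}$.
\end{proof}

\section{The exponent is attained with a 50:50 beamsplitter}
\subsection{Side modes as a filter}
We now construct inputs that concentrate on the interval $|x|<x_*$. The building
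blocks are the functions
\begin{align*}
k(\omega,x)=\tanh\frac{\omega+x}2+\tanh\frac{\omega-x}2
=\frac{2\sinh\omega}{\cosh\omega+\cosh x}\ .
\end{align*}

\begin{lemma}\label{lem:filter}
Let $\kappa,\epsilon>0$, and let $\omega_j>0$ and $b_j\in\mathbb{R}$ for
$j=1,\ldots,m$. Put $\nu_j=\coth(\omega_j/2)$ and $d(x)=\sum_jb_jk(\omega_j,x)$.
Some Gaussian input to $\cN\otimes\cL^{\otimes2m}$ has coherent information
\begin{align}
I_c=\frac12\Ex_u\log\frac{1+\epsilon I_B}{1+\epsilon I_E}\ ,\qquad
I_O=I_F+d(x)^2\big[(K_u+y_O)^{-1}\big]_{11}\ .\label{eq:Ic}
\end{align}
Here $K_u\ge0$ and $0\le I_F(u)\le4\kappa^{-2}\sum_jb_j^2\nu_j^2$. For
$|u|\le1/2$ we have $\|K_u-I-iu\Omega\|\le C\kappa^2\sum_j\nu_j^4$, with an
absolute constant $C$.
\end{lemma}
\begin{proof}
Write $\nu_j=\cosh z_j$ with $z_j>0$. Prepare $A$ in the vacuum, and prepare $2m$
side modes $(j,\pm)$ with covariance matrices $\diag(e^{\pm2z_j},e^{\mp2z_j})$.
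Apply the symplectic map
\begin{align*}
Q_A\mapsto Q_A+\kappa\sum_{j,\pm}Q_{j\pm}\ ,\qquad
P_{j\pm}\mapsto P_{j\pm}-\kappa P_A\ .
\end{align*}
Then displace $Q_A$ by $n_0Z$ and $Q_{j\pm}$ by $\pm\sqrt2n_jZ$. Here $Z$ is a
single centered normal variable of variance $\epsilon$, and the $n_j$ are chosen
below. Send the side modes through $\cL$ and call their output $F$. Since $\cL$
is its own complement, $I_c=S(BF)-S(EF)$. For $\epsilon=0$ the input is pure, and
this difference vanishes.

Consider the matrix $\gamma+iu\Omega$ of $AF$ at $\epsilon=0$. Its $F$-block is
\begin{align*}
G_F=G+\frac{\kappa^2}2pp^T\ ,\qquad
G=\bigoplus_{j,\pm}\begin{pmatrix}\nu_je^{\pm z_j}&iu\\-iu&\nu_je^{\mp z_j}
\end{pmatrix}\ ,
\end{align*}
where $p$ is the indicator vector of the momentum coordinates. The off-diagonal
block $G_{AF}$ has entries $\kappa e^{\pm2z_j}/\sqrt2$ between positions and
$-\kappa/\sqrt2$ between momenta, and no others. The $A$-block is
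$G_A=I+iu\Omega+\diag(2\kappa^2\sum_j\cosh2z_j,0)$. Let
$K_u=G_A-G_{AF}G_F^{-1}G_{AF}^T$. The stated bound on $K_u$ follows from
$G_F\ge\frac12(1-|u|)I$ and $e^{z_j}\le2\nu_j$.

The displacement has direction $(v_A,v_F)$, where $v_A=(n_0,0)$ and $v_F$ has
blocks $(\pm n_j,0)$. It changes the covariance matrices of $BF$ and $EF$ by
terms of rank one. By~\eqref{eq:gauss}, block inversion and
Lemma~\ref{lem:noise}, the first formula in~\eqref{eq:Ic} holds with
\begin{align*}
I_O=I_F+v^\dagger(K_u+y_O)^{-1}v\ ,\qquad
I_F=v_F^TG_F^{-1}v_F\ ,\qquad v=v_A-G_{AF}G_F^{-1}v_F\ .
\end{align*}
The blocks of $G^{-1}v_F$ are $\pm n_j(\nu_je^{\mp z_j},iu)/(\nu_j^2-u^2)$. Their
momentum components sum to zero. Hence $G_F^{-1}v_F=G^{-1}v_F$ and $v_2=0$, while
\begin{align*}
v_1=n_0-\sqrt2\,\kappa\sum_j\frac{n_j\nu_j\sinh z_j}{\nu_j^2-u^2}\ ,\qquad
I_F=\sum_j\frac{2n_j^2\nu_j^2}{\nu_j^2-u^2}\le2\sum_jn_j^2\coth^2z_j\ .
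\end{align*}
Choose $n_0$ so that $v_1$ vanishes at $u=\pm1$. We have
$\coth z_j=\cosh(\omega_j/2)$ and
$(1-u^2)/(\nu_j^2-u^2)=\frac12\tanh(\omega_j/2)k(\omega_j,x)$. Therefore
\begin{align*}
v_1=\frac\kappa{\sqrt2}\sum_jn_j\sinh(\omega_j/2)\,k(\omega_j,x)\ .
\end{align*}
The choice $n_j=\sqrt2b_j/(\kappa\sinh(\omega_j/2))$ gives $v_1=d(x)$ and the
bound on $I_F$.
\end{proof}

\subsection{The matching lower bound}
\begin{theorem}[Exact exponent]\label{thm:sharp}
Let $\cN$ range over channels~\eqref{eq:channel} with $a\uparrow1$ and
$|r|\le r_0<1$. Then
\begin{align*}
\lim\frac{\log Q(\cN\otimes\cL)}\Lambda
=\lim\frac{\log P(\cN\otimes\cL)}\Lambda=-1\ .
\end{align*}
\end{theorem}
\begin{proof}
In this limit $x_*\to0$, and $\alpha,\beta$ stay bounded away from zero. By
Theorem~\ref{thm:main} and $P\ge Q$, only a lower bound on $Q$ is needed.

Fix $0<\delta\le1$ and put $L=(1+\delta)\pi/2$. There is a real even function
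$\varphi$, with smooth Fourier transform supported in $[-L,L]$, such that
\begin{align}
\int(1-z^2)\varphi(z)^2dz>0\ .\label{eq:phi}
\end{align}
Indeed,~\eqref{eq:phi} says that $\|\hat\varphi'\|_2<\|\hat\varphi\|_2$. The
function $\cos(\omega/(1+\delta))$ on $[-L,L]$ has this property. It vanishes at
the endpoints, so it can be approximated in $H^1$ by smooth even functions
supported in the interval. The function $\varphi$ is entire, with
$|\varphi(z)|\le Ce^{L|\im z|}$. From now on, constants may depend on $\varphi$
and $r_0$.

{\em Choice of the filter.} We approximate $d_0(x)=e^{-x^2}\varphi(x/x_*)$. Apply
Cauchy's formula to $\frac12d_0(\omega)\coth\frac{\omega-x}2$ on the boundary of
the strip $|\im\omega|<\pi$. For real $x$ it gives
\begin{align*}
d_0(x)=\int\psi(\omega)\tanh\frac{\omega-x}2\,d\omega
=\frac12\int\psi(\omega)k(\omega,x)\,d\omega\ ,\qquad
\psi(\omega)=\frac{d_0(\omega-i\pi)-d_0(\omega+i\pi)}{4\pi i}\ .
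\end{align*}
The second equality holds because $\psi$ is odd. On the real axis $\psi$ is real,
with $|\psi(\omega)|\le Ce^{(1+\delta)\Lambda/2-\omega^2}$. For
$|\im\omega|\le1$ we have
\begin{align*}
|\psi(\omega)|\le Ce^{2\Lambda-(\re\omega)^2}\ ,\qquad
|k(\omega,x)|\le4e^{|\re\omega|-|x|}\ .
\end{align*}
Set $m=\lceil\Lambda^2\rceil$, $\omega_j=j/\Lambda$ and
$b_j=\psi(\omega_j)/\Lambda$. We apply Lemma~\ref{lem:trap} with $q=1$ and
$h=1/\Lambda$, and bound the terms $j>m$ by the Gaussian decay of $\psi$. The
result is
\begin{align}
|d(x)-d_0(x)|\le Ce^{-\Lambda-|x|}\ .\label{eq:approx}
\end{align}

Now use Lemma~\ref{lem:filter} with $\kappa=\Lambda^{-4}$ and
$\epsilon=e^{-(1+2\delta)\Lambda}$. Since $\nu_j\le3\Lambda$, we have
$K_u=I+iu\Omega+O(\Lambda^{-2})$ for $|u|\le1/2$, and
$I_F\le C\Lambda^{10}e^{(1+\delta)\Lambda}$. The function $d$ is bounded and
$y_u\ge2\min\{\alpha,\beta\}I$. Hence $\epsilon I_B\to0$ uniformly in $u$.

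{\em The coherent information.} Apply $\log t\ge1-1/t$ in~\eqref{eq:Ic} and
substitute $x=x_*z$:
\begin{align}
I_c\ge\frac{\epsilon\alpha\beta x_*^3}2\int
\frac{I_B-I_E}{\alpha\beta x_*^2}\ \frac{w(x_*z)}{1+\epsilon I_B}\ dz\ .
\label{eq:last}
\end{align}
We have
\begin{align*}
I_B-I_E=(\lambda-1)\,d^2\,\big[(K_u+y_u)^{-1}y_u(K_u+\lambda y_u)^{-1}\big]_{11}\ .
\end{align*}
For fixed $z$, both $K_u$ and $y_u$ tend to $I$, and
$(\lambda-1)/(\alpha\beta x_*^2)\to1-z^2$ by~\eqref{eq:xform}. So the integrand
in~\eqref{eq:last} converges pointwise to $(1-z^2)\varphi(z)^2/16$.

To dominate it, diagonalize $y_u^{-1/2}K_uy_u^{-1/2}$, which gives
$|I_B-I_E|\le Cd^2|1-1/\lambda|$. By~\eqref{eq:xform},
$|1-1/\lambda|\,w\le\alpha\beta(x^2+x_*^2)$. With~\eqref{eq:approx}, the
integrand is thus bounded in absolute value by
\begin{align*}
C(1+z^2)\varphi(z)^2+C(1+z^2)e^{-2\Lambda-2x_*|z|}\ .
\end{align*}
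The first term is a fixed integrable function, and the integral of the second
tends to zero. The integral in~\eqref{eq:last} therefore converges, and its limit
is positive by~\eqref{eq:phi}.

We have shown that $I_c\ge c\Lambda^{-3}e^{-(1+2\delta)\Lambda}$ for large
$\Lambda$, with $c>0$. This input fits into $2m$ uses of $\cN\otimes\cL$, with
the vacuum sent through the spare copies of $\cN$. Hence
$Q(\cN\otimes\cL)\ge I_c/(2m)$. Since $\delta$ was arbitrary, the claim follows.
\end{proof}

\appendix[The trapezoidal rule]
The following estimate is standard, see~\cite{TW}.
\begin{lemma}\label{lem:trap}
Let $H$ be analytic in a neighborhood of the strip $|\im x|\le q$ and decay
exponentially in the strip. Suppose that $\int|H(p\pm iq)|\,dp\le C_0$ for both
signs. Then for $h>0$ and $x_0\in\mathbb{R}$,
\begin{align*}
\Big|h\sum_{j\in\mathbb{Z}}H(x_0+jh)-\int H(x)\,dx\Big|
\le\frac{2C_0}{e^{2\pi q/h}-1}\ .
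\end{align*}
\end{lemma}
\begin{proof}
Shifting the contour shows that $\hat H(\omega)=\int H(x)e^{-i\omega x}dx$
satisfies $|\hat H(\omega)|\le C_0e^{-q|\omega|}$. By Poisson summation, the left
side is at most $\sum_{l\ne0}|\hat H(2\pi l/h)|$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{LH} S.~K. Leung-Yan-Cheong and M.~E. Hellman, ``The Gaussian wire-tap
channel,'' \emph{IEEE Trans. Inf. Theory} 24, 451 (1978).
\bibitem{KS} R.~K\"onig and G.~Smith, ``The entropy power inequality for quantum
systems,'' \emph{IEEE Trans. Inf. Theory} 60, 1536 (2014); arXiv:1205.3409.
\bibitem{KS2} R.~K\"onig and G.~Smith, ``Limits on classical communication from
quantum entropy power inequalities,'' \emph{Nat. Photonics} 7, 142 (2013);
arXiv:1205.3407.
\bibitem{WPG} M.~M. Wolf, D.~P\'erez-Garc\'ia and G.~Giedke, ``Quantum capacities
of bosonic channels,'' \emph{Phys. Rev. Lett.} 98, 130501 (2007).
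\bibitem{LKAW} L.~Lami, S.~Khatri, G.~Adesso and M.~M. Wilde, ``Extendibility of
bosonic Gaussian states,'' \emph{Phys. Rev. Lett.} 123, 050501 (2019).
\bibitem{HW} A.~S. Holevo and R.~F. Werner, ``Evaluating capacities of bosonic
Gaussian channels,'' \emph{Phys. Rev. A} 63, 032312 (2001).
\bibitem{Mele} F.~A. Mele, G.~Catalano, M.~Fanizza, V.~Giovannetti and L.~Lami,
``Bosonic quantum communication beyond the thermal threshold,''
arXiv:2607.27449v3 (2026).
\bibitem{Pir} S.~Pirandola, ``Exact quantum capacities of low-noise bosonic
Gaussian channels,'' arXiv:2612.25094 (2026).
\bibitem{Zhuang} Q.~Zhuang, ``Near-optimality and exact optimality of thermal
encoding over bosonic thermal-loss channels,'' arXiv:2612.27473 (2026).
\bibitem{Land} ``Quantum capacity of qubit channels in Gaussian-land,''
arXiv:2612.35474 (2026).
\bibitem{SWAT} K.~Sharma, M.~M. Wilde, S.~Adhikari and M.~Takeoka, ``Bounding the
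energy-constrained quantum and private capacities of phase-insensitive bosonic
Gaussian channels,'' \emph{New J. Phys.} 20, 063025 (2018).
\bibitem{RMG} M.~Rosati, A.~Mari and V.~Giovannetti, ``Narrow bounds for the
quantum capacity of thermal attenuators,'' \emph{Nat. Commun.} 9, 4339 (2018).
\bibitem{NAJ} K.~Noh, V.~V. Albert and L.~Jiang, ``Quantum capacity bounds of
Gaussian thermal loss channels and achievable rates with
Gottesman--Kitaev--Preskill codes,'' \emph{IEEE Trans. Inf. Theory} 65, 2563
(2019).
\bibitem{FKG} M.~Fanizza, F.~Kianvash and V.~Giovannetti, ``Estimating quantum
and private capacities of Gaussian channels via degradable extensions,''
\emph{Phys. Rev. Lett.} 127, 210501 (2021).
\bibitem{Lin} M.~Lin, ``Tighter bounds on the quantum capacity of the additive
Gaussian noise channel,'' arXiv:2612.04887 (2026).
\bibitem{SSY} G.~Smith, J.~A. Smolin and J.~Yard, ``Quantum communication with
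Gaussian channels of zero quantum capacity,'' \emph{Nat. Photonics} 5, 624
(2011).
\bibitem{GN} Y.~Geng and C.~Nair, ``The capacity region of the two-receiver
Gaussian vector broadcast channel with private and common messages,''
\emph{IEEE Trans. Inf. Theory} 60, 2087 (2014).
\bibitem{SSW} G.~Smith, J.~A. Smolin and A.~Winter, ``The quantum capacity with
symmetric side channels,'' \emph{IEEE Trans. Inf. Theory} 54, 4208 (2008).
\bibitem{Petz} D.~Petz, ``Monotone metrics on matrix spaces,'' \emph{Linear
Algebra Appl.} 244, 81 (1996).
\bibitem{LR} A.~Lesniewski and M.~B. Ruskai, ``Monotone Riemannian metrics and
relative entropy on noncommutative probability spaces,'' \emph{J. Math. Phys.}
40, 5702 (1999).
\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao, \emph{Characterization
Problems in Mathematical Statistics}, Wiley, 1973.
\bibitem{HZ} M.~Hayashi and J.~Zhao, ``Double Markovity for quantum systems,''
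arXiv:2601.09995 (2026).
\bibitem{HZH} H.~Hosseini, J.~Zhao and M.~Hayashi, ``A conditional quantum
Kac--Bernstein theorem,'' arXiv:2611.04363 (2026).
\bibitem{Logan} B.~F. Logan, ``Extremal problems for positive-definite
bandlimited functions. II. Eventually negative functions,'' \emph{SIAM J. Math.
Anal.} 14, 253 (1983).
\bibitem{CE} H.~Cohn and N.~Elkies, ``New upper bounds on sphere packings I,''
\emph{Ann. of Math.} 157, 689 (2003).
\bibitem{Rub} R.~Rubboli, B.~Regula, M.~Berta, L.~Lami and M.~Tomamichel,
``Entropic measures of quantum information,'' arXiv:2611.08254 (2026).
\bibitem{Winter} A.~Winter, ``Tight uniform continuity bounds for quantum
entropies: conditional entropy, relative entropy distance and energy
constraints,'' \emph{Commun. Math. Phys.} 347, 291 (2016).
\bibitem{DT} G.~De~Palma and D.~Trevisan, ``The conditional entropy power
inequality for bosonic quantum systems,'' \emph{Commun. Math. Phys.} 360, 639
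(2018).
\bibitem{WQ} M.~M. Wilde and H.~Qi, ``Energy-constrained private and quantum
capacities of quantum channels,'' \emph{IEEE Trans. Inf. Theory} 64, 7802 (2018).
\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman, ``The exponentially
convergent trapezoidal rule,'' \emph{SIAM Rev.} 56, 385 (2014).
\end{thebibliography}
\end{document}
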